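Claude

*Autonomous unpublished manuscript*

УДК 517.9
MSC 47J20, 49J40, 65K15, 90C25, 90C60

# AN ANCHORED MIRROR-PROX ALGORITHM WITH A NEARLY OPTIMAL RATE FOR LIPSCHITZ PSEUDO-MONOTONE VARIATIONAL INEQUALITIES

**Abstract.** We study solvable finite-dimensional variational inequalities with Lipschitz continuous pseudo-monotone operators. We modify the Bregman version of Popov's algorithm, keeping one operator evaluation per iteration. For every distance generating function, including those whose gradient blows up at the boundary, the iterates converge to the Bregman projection of the starting point onto the solution set. On a bounded feasible set the best of the first $N$ iterates has Stampacchia gap $O(N^{-1/2})$, with a constant that has no explicit dependence on the dimension. We also prove that no deterministic method with $N$ operator evaluations can guarantee a gap of smaller order than $N^{-1/2}/\ln N$ for pseudo-monotone operators on the Euclidean ball of dimension $2N+2$.

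**Keywords:** Variational inequality, pseudo-monotone operator, Bregman divergence, Mirror-Prox Algorithm, convergence, complexity.

## 1. Introduction

Popov's method [2] for variational inequalities needs only one new operator value per iteration. Mirror-prox methods [3, 4] adapt to the geometry of the feasible set through a distance generating function $\varphi$. Denisov, Dudar, Semenov and Vedel [1] combined these features in the scheme

$$x_{n+1}=\pi_{x_n}(-\lambda Ay_n),\qquad y_{n+1}=\pi_{x_{n+1}}(-\lambda Ay_n),\tag{1}$$

where $\pi$ is the prox mapping of a $\sigma$-strongly convex function $\varphi$. Their main theorem asserts convergence to some solution when the problem is solvable, $A$ is pseudo-monotone and $L$-Lipschitz, and $\lambda<(\sqrt2-1)\sigma/L$. Two questions remain.

The first concerns the boundary. The limit passage in [1] needs continuity of $\nabla\varphi$ at a cluster point, and for the entropy this fails on the boundary of the simplex. Orabona [5] points out this defect of the argument. He proves convergence for the entropy on a product of two simplices, smooth convex-concave saddle problems and $\lambda<1/(3L)$. His theorem does not cover other feasible sets, other functions $\varphi$, or pseudo-monotone operators.

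The second question is the rate, which [1] does not address. The $O(1/N)$ estimate of [3] concerns averaged points and requires monotonicity. For classes containing the pseudo-monotone operators, the rate $O(N^{-1/2})$ was obtained by Dang and Lan [6] when $\nabla\varphi$ is Lipschitz continuous, and by Song et al. [7] when the prox term is a squared norm. Both assumptions exclude the entropy. For the entropic version of (1), a best-iterate rate $O(N^{-1/6})$ is known in $2\times2$ matrix games [8].

We answer both questions for a modification of (1), under the assumptions of [1] on the problem and on $\varphi$. Any step $\lambda<\sigma/(2L)$ is admissible.

- The iterates converge to the Bregman projection of the starting point onto the solution set, wherever this point lies. The Bregman divergence from it also tends to zero.
- On a bounded set the best of $N$ iterates has gap at most $32L\Omega/(\sigma\sqrt N)$ for a fixed choice of steps. Here $\Omega$ is the largest divergence from the starting point.
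- No deterministic method improves this bound in all geometries by more than a factor of order $\ln N$.

For monotone operators in the Euclidean setting a gap $O(1/N)$ is attainable [9]. The last result therefore separates the complexity of pseudo-monotone problems from that of monotone ones. We make no claim about the unmodified scheme (1).

The modification has two parts. The first is a vanishing pull towards the starting point. It goes back to Halpern [10] and was combined with the Euclidean Popov method in [11]; we analyse it by a subsequence argument customary for such schemes [12]. The second part shifts the evaluation point towards a smoothed best response. This is a conditional gradient step [13] with Nesterov's smoothing [14], and in the Euclidean case it resembles the lengthened extrapolation of [15]. Our main observation is that this shift puts the gap itself into the Lyapunov inequality, so no limit of $\nabla\varphi$ is needed. The step bound $1/(2L)$ is known for the Euclidean Popov method [16]. The lower bound uses a resisting oracle [17] and a chain structure [18, 19]; its new ingredient is a pseudo-monotone chain.

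Sect. 2 fixes the setting and Sect. 3 presents the algorithm. Sect. 4 proves convergence and the rates. Sect. 5 constructs worst-case problems, and Sect. 6 lists open questions.

## 2. Preliminaries

Let $E$ be a finite-dimensional real space with a norm $\|\cdot\|$. Its dual $E^*$ carries the dual norm $\|\cdot\|_*$, and $(a,b)$ is the pairing. Let $C\subseteq E$ be nonempty, closed and convex, and let $A:C\to E^*$ be Lipschitz continuous with constant $L>0$. The problem is to

$$\text{find } x\in C \text{ such that } (Ax,u-x)\ge0\quad\forall u\in C.\tag{2}$$

We write $S$ for its solution set. The solution set of the dual (Minty) problem is

$$S^d=\{x\in C:\ (Au,u-x)\ge0\ \ \forall u\in C\}.$$

**Remark 1.** The set $S^d$ is closed and convex, and $S^d\subseteq S$ because $A$ is continuous. The operator is pseudo-monotone if $(Ax,y-x)\ge0$ implies $(Ay,y-x)\ge0$. In that case $S=S^d$ [20].

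As in [1, 4], a distance generating function is a function $\varphi:C\to\mathbb R$, extended by $+\infty$ outside $C$, with the following properties:

- $\varphi$ is convex and continuous on $C$;
- $\partial\varphi$ has a continuous selector $\nabla\varphi$ on $C^o=\{x\in C:\partial\varphi(x)\neq\emptyset\}$;
- for some $\sigma>0$, the divergence $d(a,b)=\varphi(a)-\varphi(b)-(\nabla\varphi(b),a-b)$ satisfies

$$d(a,b)\ge\frac\sigma2\|a-b\|^2\quad\forall a\in C,\ b\in C^o.\tag{3}$$

The prox mapping is $\pi_x(a)=\arg\min_{u\in C}\{d(u,x)-(a,u)\}$.

We use one standard fact. If $f$ is the sum of an affine function and $c\varphi$ with $c>0$, then $f$ has a unique minimizer $x$ on $C$. It lies in $C^o$, and

$$f(u)\ge f(x)+c\,d(u,x)\quad\forall u\in C.\tag{4}$$

Indeed, $f$ is coercive by (3), and a minimizer lies in $C^o$ because $0\in\partial f(x)$. For $u\in\operatorname{ri}C$ and $0<s\le1$, the point $x_s=x+s(u-x)$ lies in $\operatorname{ri}C\subseteq C^o$. From $f(x)\le f(x_s)$ we get $(\nabla f(x_s),u-x)\ge0$. Letting $s\to0$ and using the density of $\operatorname{ri}C$, we obtain $(\nabla f(x),u-x)\ge0$ for all $u\in C$. This is (4), and uniqueness follows from (3).

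Fix a starting point $x_1\in C^o$ and put $\psi(u)=d(u,x_1)$. We measure accuracy by the restricted Stampacchia gap

$$G_r(y)=\max\{(Ay,y-u):\ u\in C,\ \psi(u)\le r\},\qquad r\ge0.$$

**Remark 2.** For bounded $C$ put $\Omega=\max_C\psi$. Then $G_\Omega$ is the usual gap function $G(y)=\max_{u\in C}(Ay,y-u)$. It is nonnegative on $C$ and vanishes exactly on $S$.

## 3. The Algorithm

**Algorithm 1. Anchored Mirror-Prox Algorithm**

---

Choose $\lambda,\mu>0$ and set $y_0=x_1$, $t_1=1$. For $n=1,2,\dots$ put

$$\gamma_n=t_n\sqrt{\mu/\lambda},\qquad \tau_n=t_n/\sqrt{\lambda\mu},$$

and compute

$$
\begin{aligned}
z_n&=\arg\min_{u\in C}\left\{\lambda(Ay_{n-1},u)+d(u,x_n)+\tfrac1n\psi(u)\right\},\\
v_n&=\arg\min_{u\in C}\left\{(Ay_{n-1},u)+\tau_n\psi(u)\right\},\\
y_n&=\frac{z_n+\gamma_nv_n}{1+\gamma_n},\\
x_{n+1}&=\arg\min_{u\in C}\left\{\lambda(Ay_n,u)+d(u,x_n)+\tfrac1n\psi(u)\right\}.
\end{aligned}
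$$

With $\Delta_n=Ay_n-Ay_{n-1}$, set

$$\varepsilon_n=(Ay_n,y_n-v_n)-\tau_n\psi(v_n)+\frac{\|\Delta_n\|_*^2}{2\sigma\tau_n},$$

$$t_{n+1}=\begin{cases}\min\{t_n,\ (n+1)^{-1/2}\},&\varepsilon_n\ge0,\\ \max\{t_n/2,\ (n+1)^{-3/4}\},&\varepsilon_n<0.\end{cases}$$

---

**Remark 3.** An iteration uses one new value of $A$ and three prox mappings. Indeed, $v_n=\pi_{x_1}(-Ay_{n-1}/\tau_n)$ and

$$x_{n+1}=\pi_{x_n}\!\left(\frac{\nabla\varphi(x_1)-\nabla\varphi(x_n)-n\lambda Ay_n}{n+1}\right),$$

and $z_n$ is given by the latter formula with $Ay_{n-1}$ in place of $Ay_n$. Deleting the terms $\psi/n$ and taking $y_n=z_n$ gives back (1).

Two special cases are explicit. On the probability simplex in $\mathbb R^m$, take the $\ell_1$-norm, the negative entropy and the uniform vector $x_1$. Then $\sigma=1$ and $\Omega=\ln m$. Up to normalization,

$$z_{n,i}\propto\left(x_{n,i}e^{-\lambda(Ay_{n-1})_i}\right)^{\frac n{n+1}},\qquad v_{n,i}\propto e^{-(Ay_{n-1})_i/\tau_n},\qquad x_{n+1,i}\propto\left(x_{n,i}e^{-\lambda(Ay_n)_i}\right)^{\frac n{n+1}}.$$

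On the set of positive semidefinite $m\times m$ matrices of trace one, take the trace norm, $\varphi(x)=\operatorname{tr}(x\ln x)$ and $x_1=I/m$. Again $\sigma=1$ and $\Omega=\ln m$. Here $x_{n+1}\propto\exp\left(\frac n{n+1}(\ln x_n-\lambda Ay_n)\right)$, with analogous formulas for $z_n$ and $v_n$.

The number $\varepsilon_n$ certifies the accuracy of $y_n$:

$$(Ay_n,y_n-u)\le\varepsilon_n+\tau_n\psi(u)\quad\forall u\in C.\tag{5}$$

To see this, apply (4) and (3) to the problem defining $v_n$, and use Young's inequality:

$$(Ay_{n-1},v_n-u)\le\tau_n\big(\psi(u)-\psi(v_n)\big)-\frac{\sigma\tau_n}2\|u-v_n\|^2,$$

$$(\Delta_n,v_n-u)\le\frac{\|\Delta_n\|_*^2}{2\sigma\tau_n}+\frac{\sigma\tau_n}2\|u-v_n\|^2.$$

Summing these and adding $(Ay_n,y_n-v_n)$ to both sides gives (5). In particular $G_r(y_n)\le\varepsilon_n+r\tau_n$, which provides a stopping rule.

## 4. Main Results

Throughout this section we assume

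$$\lambda+3\mu<\frac\sigma{2L},\tag{6}$$

so that $q=4L^2(\lambda+3\mu)^2/\sigma^2\in(0,1)$. We put $z_0=v_0=x_1$, $t_0=1$ and $\gamma_0=\gamma_1$. The formula for $y_n$ then holds for $n=0$ too. Define

$$a_n=\|z_n-x_n\|,\qquad b_n=\|x_{n+1}-z_n\|,\qquad c_n=t_n\|v_n-x_1\|,\qquad \beta_n=n(t_{n-1}-t_n)^2,$$

$$W_n(u)=n\left[d(u,x_n)+\frac{q\sigma}2\left(b_{n-1}^2+\frac{c_{n-1}^2}3\right)\right].$$

Since $b_0=c_0=0$, we have $W_1(u)=\psi(u)$. All estimates of this section come from the next inequality, which uses no monotonicity.

**Lemma 1.** *For all $u\in C$ and $n\ge1$,*

$$
\begin{aligned}
W_{n+1}(u)\le{}&W_n(u)+\psi(u)-(1-\beta_n)\psi(z_n)\\
&-n\lambda(Ay_n,y_n-u)-n\lambda\gamma_n\varepsilon_n-\frac{(1-q)\sigma}2\,nc_n^2.
\end{aligned}\tag{7}
$$

*Proof.* Let $f(u)=n\lambda(Ay_n,u)+n\,d(u,x_n)+\psi(u)$. The point $x_{n+1}$ minimizes $f$, and $z_n$ minimizes $f-n\lambda(\Delta_n,\cdot)$. By (4) with $c=n+1$,

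$$f(u)\ge f(x_{n+1})+(n+1)d(u,x_{n+1}),$$

$$f(x_{n+1})\ge f(z_n)+(n+1)d(x_{n+1},z_n)-n\lambda(\Delta_n,z_n-x_{n+1}).$$

Hence

$$(n+1)\big[d(u,x_{n+1})+d(x_{n+1},z_n)\big]\le f(u)-f(z_n)+n\lambda\|\Delta_n\|_*b_n.\tag{8}$$

Taking $u=z_n$ and using (3) gives $b_n\le\lambda\|\Delta_n\|_*/\sigma$. So the last term of (8) is at most $n\lambda^2\|\Delta_n\|_*^2/\sigma$.

Next, $z_n=y_n+\gamma_n(y_n-v_n)$, $\lambda\gamma_n\tau_n=t_n^2$ and $\gamma_n/\tau_n=\mu$. The definition of $\varepsilon_n$ therefore gives

$$\lambda(Ay_n,z_n-u)=\lambda(Ay_n,y_n-u)+\lambda\gamma_n\varepsilon_n+t_n^2\psi(v_n)-\frac{\lambda\mu}{2\sigma}\|\Delta_n\|_*^2.$$

We insert this into (8) and bound $d(z_n,x_n)$, $d(x_{n+1},z_n)$ and $\psi(v_n)$ from below by (3):

$$
\begin{aligned}
(n+1)d(u,x_{n+1})\le{}&n\,d(u,x_n)+\psi(u)-\psi(z_n)-n\lambda(Ay_n,y_n-u)-n\lambda\gamma_n\varepsilon_n\\
&-\frac\sigma2\big[na_n^2+(n+1)b_n^2+nc_n^2\big]+\frac{n\lambda(2\lambda+\mu)}{2\sigma}\|\Delta_n\|_*^2.
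\end{aligned}\tag{9}
$$

It remains to estimate $\Delta_n$. We have

$$
\begin{aligned}
y_n-y_{n-1}={}&\frac{z_n-z_{n-1}}{1+\gamma_{n-1}}+\left(\frac1{1+\gamma_n}-\frac1{1+\gamma_{n-1}}\right)(z_n-x_1)\\
&+\frac{\gamma_n(v_n-x_1)}{1+\gamma_n}-\frac{\gamma_{n-1}(v_{n-1}-x_1)}{1+\gamma_{n-1}}.
\end{aligned}
$$

With $e_n=|t_{n-1}-t_n|\,\|z_n-x_1\|$, this yields

$$\|y_n-y_{n-1}\|\le a_n+b_{n-1}+\sqrt{\mu/\lambda}\,(c_n+c_{n-1}+e_n).$$

By Lipschitz continuity and the Cauchy–Schwarz inequality,

$$\|\Delta_n\|_*^2\le L^2\left(2+\frac{9\mu}\lambda\right)\left(a_n^2+b_{n-1}^2+\frac{c_n^2+c_{n-1}^2+e_n^2}3\right).$$

Now $(2\lambda+\mu)(2\lambda+9\mu)\le4(\lambda+3\mu)^2$, and $\frac\sigma2ne_n^2\le\beta_n\psi(z_n)$ by (3). Thus the last term of (9) is at most

$$\frac{q\sigma}2\,n\left(a_n^2+b_{n-1}^2+\frac{c_n^2+c_{n-1}^2}3\right)+\beta_n\psi(z_n).$$

Substitute this into (9) and add $\frac{q\sigma}2(n+1)(b_n^2+c_n^2/3)$ to both sides. The left side becomes $W_{n+1}(u)$. On the right, the terms with $b_{n-1}$ and $c_{n-1}$ complete $W_n(u)$. The remaining squares contribute

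$$-\frac\sigma2\left[(1-q)na_n^2+(1-q)(n+1)b_n^2+\left(n-q\frac{2n+1}3\right)c_n^2\right].$$

Since $(2n+1)/3\le n$, inequality (7) follows. □

The second lemma collects the properties of the rule for $t_n$. Put $\rho_n=nt_n^2$ if $\varepsilon_n<0$, and $\rho_n=0$ otherwise.

**Lemma 2.** *For all $n\ge1$,*

$$n^{-3/4}\le t_n\le n^{-1/2},\qquad t_n/2\le t_{n+1}\le t_n,\qquad \beta_n,\rho_n\in[0,1].$$

*Moreover, $\frac1N\sum_{n=1}^N(\beta_n+\rho_n)\to0$ as $N\to\infty$.*

*Proof.* The bounds on $t_n$ and $t_{n+1}$ follow by induction, using $\frac12n^{-1/2}\le(n+1)^{-1/2}$. They give $0\le t_{n-1}-t_n\le t_n$, so $\beta_n$ and $\rho_n$ are at most $nt_n^2\le1$. Further,

$$\sum_n\frac{\beta_n}n\le\sum_n(t_{n-1}-t_n)\le1.$$

If $\varepsilon_n<0$, then either $t_{n+1}=t_n/2$ or $t_n\le2(n+1)^{-3/4}$. Hence for every $n$

$$\frac{\rho_n}n\le\frac43(t_n^2-t_{n+1}^2)+4(n+1)^{-3/2}.$$

So $\sum_n(\beta_n+\rho_n)/n<\infty$, and Kronecker's lemma gives the last claim. □

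We can now state the main theorem. If $A$ is pseudo-monotone and $S\ne\emptyset$, as in [1], then $S^d=S\neq\emptyset$ and parts (a) and (b) both apply.

**Theorem 1.** *Let $C$ be a nonempty closed convex subset of the finite-dimensional space $E$, and let $\varphi$ be any distance generating function on $C$. Let $A$ be $L$-Lipschitz on $C$, let $x^*\in S^d$, and let $\lambda,\mu>0$ satisfy (6). Then Algorithm 1 has the following properties.*

*(a) If $A$ is pseudo-monotone, or more generally if $S=S^d$, then $(x_n)$ and $(y_n)$ converge to*

$$\bar x=\arg\min_{x\in S}d(x,x_1),$$

*and $d(\bar x,x_n)\to0$.*

*(b) For all $N\ge1$ and $r\ge0$,*

$$\min_{1\le n\le N}G_r(y_n)\le\min_{1\le n\le N}(\varepsilon_n+r\tau_n)\le\frac{2\big(d(x^*,x_1)+r\big)}{\sqrt{\lambda\mu N}}.$$

*(c) If $A$ is monotone, then $\hat y_N=\frac2{N(N+1)}\sum_{n=1}^Nny_n$ satisfies*

$$(Au,\hat y_N-u)\le\frac{2\big(d(x^*,x_1)+d(u,x_1)\big)}{\lambda N}\quad\forall u\in C.$$

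*Proof.* Write $s^+=\max\{s,0\}$. For $x\in S^d$ we have $(Ay_n,y_n-x)\ge0$, so (5) gives $\varepsilon_n\ge-\tau_n\psi(x)$. Since $\lambda\gamma_n\tau_n=t_n^2$,

$$-n\lambda\gamma_n\varepsilon_n\le-n\lambda\gamma_n\varepsilon_n^++\rho_n\psi(x)\quad\forall x\in S^d.\tag{10}$$

The definition of $y_n$ also gives

$$\|y_n-z_n\|\le\sqrt{\mu/\lambda}\,\big(c_n+t_n\|z_n-x_1\|\big).\tag{11}$$

(a) The set $S=S^d$ is nonempty, closed and convex. The function $\psi$ is continuous and strongly convex, so $\bar x$ exists and is unique. Put $K=\psi(\bar x)$ and

$$h_n=\big(K-\psi(z_n)\big)^+-n\lambda\gamma_n\varepsilon_n^+-\frac{(1-q)\sigma}2\,nc_n^2.$$

Since $\beta_n\in[0,1]$, we have $K-(1-\beta_n)\psi(z_n)\le\beta_nK+(K-\psi(z_n))^+$. Hence (7) with $u=\bar x$ and (10) give

$$W_{n+1}(\bar x)\le W_n(\bar x)+h_n+(\beta_n+\rho_n)K.\tag{12}$$

We claim that $\limsup h_n\le0$. Suppose instead that $h_n\ge\delta>0$ along a subsequence. Because $(K-\psi(z_n))^+\le K$, along this subsequence

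$$\psi(z_n)\le K-\delta,\qquad n\lambda\gamma_n\varepsilon_n^+\le K,\qquad \frac{(1-q)\sigma}2\,nc_n^2\le K.$$

Lemma 2 gives $n\lambda\gamma_n\ge\sqrt{\lambda\mu}\,n^{1/4}$. So $\varepsilon_n^+\to0$ and $c_n\to0$ along the subsequence, and $z_n$ is bounded there by (3). Pass to a further subsequence on which $z_n\to z\in C$. Then $\psi(z)\le K-\delta$, and $y_n\to z$ by (11). Since $\tau_n\to0$, passing to the limit in (5) gives $(Az,z-u)\le0$ for every $u\in C$. Thus $z\in S$, which contradicts $K=\min_S\psi$. The claim is proved.

Now sum (12) over $n\le N$ and divide by $N+1$. The claim and Lemma 2 show that $W_{N+1}(\bar x)/(N+1)\to0$. This means that

$$d(\bar x,x_n)\to0,\qquad b_n\to0,\qquad c_n\to0.$$

Therefore $x_n\to\bar x$ by (3). Then $z_n\to\bar x$ because $b_n\to0$, and $y_n\to\bar x$ by (11).

(b) The first inequality follows from (5). For the second we consider two cases.

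Suppose that $t_N=N^{-1/2}$. Sum (7) with $u=x^*$ over $n\le N$. Using $W_{N+1}\ge0$, $\beta_n\le1$ and $\lambda\gamma_n=\sqrt{\lambda\mu}\,t_n$, we get

$$\sum_{n=1}^Nnt_n\varepsilon_n\le\frac{(N+1)\psi(x^*)}{\sqrt{\lambda\mu}}.$$

By Lemma 2,

$$\sum_{n=1}^Nnt_n\tau_n\le\frac N{\sqrt{\lambda\mu}},\qquad \sum_{n=1}^Nnt_n\ge t_N\sum_{n=1}^Nn=\frac{\sqrt N(N+1)}2.$$

So the average of $\varepsilon_n+r\tau_n$ with weights $nt_n$ is at most $2(\psi(x^*)+r)/\sqrt{\lambda\mu N}$, and so is the minimum.

Suppose that $t_N<N^{-1/2}$. Then $\varepsilon_k<0$ for some $k<N$; take the largest such $k$. The update rule gives $t_N=\min\{t_{k+1},N^{-1/2}\}$, so $t_{k+1}=t_N$ and $t_k\le2t_N<2N^{-1/2}$. Consequently

$$\varepsilon_k+r\tau_k\le\frac{2r}{\sqrt{\lambda\mu N}}.$$

(c) Sum (7), and use (10) with $x=x^*$ and $\rho_n\le1$:

$$\lambda\sum_{n=1}^Nn(Ay_n,y_n-u)\le(N+1)\psi(u)+N\psi(x^*).$$

Monotonicity gives $(Au,y_n-u)\le(Ay_n,y_n-u)$. It remains to divide by $\lambda N(N+1)/2$. □

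**Remark 4.** The steps $\lambda=\sigma/(4L)$ and $\mu=\sigma/(16L)$ satisfy (6). For bounded $C$ and $S^d\neq\emptyset$ they give

$$\min_{1\le n\le N}G(y_n)\le\frac{32L\Omega}{\sigma\sqrt N}.\tag{13}$$

An index that achieves this bound is found by minimizing the computed numbers $\varepsilon_n+\Omega\tau_n$. In both entropic examples of Sect. 3 the bound equals $32L\ln m/\sqrt N$, and for pseudo-monotone $A$ the iterates converge to the solution of maximal entropy.

## 5. Worst-case problems

This section shows that (13) is close to the best possible. A deterministic method with $N$ evaluations chooses points $\xi_1,\dots,\xi_N$, receives the values $A\xi_i$, and returns a point $\xi_{N+1}\in C$. Each point may depend arbitrarily on the values received before it.

We first construct a pseudo-monotone operator that reveals one coordinate at a time. All norms below are Euclidean. A map $B:\mathbb R^T\to\mathbb R^T$ is called a *chain* if, for every $i\le T$,

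$$x_i=\dots=x_T=0\quad\Longrightarrow\quad(Bx)_j=0\ \text{ for all }j>i.$$

Let $T\ge2$. For $x\in\mathbb R^T$ put $s_0=0$, $s_T=1$ and

$$s_i=\min\Big\{1,\ \sum_{j\le i}e^{-x_j}\Big\}\quad(1\le i<T).$$

The numbers $p_i(x)=s_i-s_{i-1}$ form a probability vector, so $\|p(x)\|\ge T^{-1/2}$. Define

$$Bx=-\frac{p(x)}{\|p(x)\|}.\tag{14}$$

**Lemma 3.** *The operator (14) is a pseudo-monotone chain and is Lipschitz continuous with constant $\sqrt2$. If $x_T=0$, then $(Bx,x)\ge-\sqrt T\ln T$.*

*Proof.* Let $k=k(x)$ be the least index with $s_k=1$. Then

$$p_i=e^{-x_i}\ \ (i<k),\qquad p_k=1-\sum_{i<k}e^{-x_i}>0,\qquad p_i=0\ \ (i>k),$$

and $p_k\le e^{-x_k}$ if $k<T$. If $x_i=0$, then $k\le i$. So $B$ is a chain.

To prove pseudo-monotonicity, put $w_i(x)=p_i(x)e^{x_i}$. Then

$$w(x)=(1,\dots,1,w_k,0,\dots,0),$$

where $w_k>0$, and $w_k\le1$ unless $k=T$. Any two vectors of this form are comparable in the coordinatewise order. If $w(x)\le w(y)$, the inequality $1+s\le e^s$ gives

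$$1+(p(x),x-y)\le\sum_ip_i(x)e^{x_i-y_i}=\sum_iw_i(x)e^{-y_i}\le\sum_iw_i(y)e^{-y_i}=1.$$

Thus $w(x)\le w(y)$ implies $(Bx,y-x)\le0$, with strict inequality when $w(x)\ne w(y)$. Now let $(Bx,y-x)\ge0$. By comparability, $w(y)\le w(x)$. Exchanging $x$ and $y$ in the implication just proved gives $(By,y-x)\ge0$.

The map $B$ is locally Lipschitz. Outside the hypersurfaces $\sum_{j\le i}e^{-x_j}=1$, which have measure zero, the index $k$ is locally constant. There the derivative $p'$ of $p$ in a direction $h$ has components

$$p_i'=-p_ih_i\ \ (i<k),\qquad p_k'=\sum_{i<k}p_ih_i,\qquad p_i'=0\ \ (i>k).$$

Hence $\|p'\|^2\le2\|p\|^2\|h\|^2$. The derivative of $p\mapsto p/\|p\|$ has norm at most $1/\|p\|$. So the derivative of $B$ has norm at most $\sqrt2$ almost everywhere, and $B$ is $\sqrt2$-Lipschitz.

Finally, if $x_T=0$, then $p_i\le e^{-x_i}$ for all $i\le T$. Therefore

$$(p,x)\le\sum_{i:\,p_i>0}p_i\ln\frac1{p_i}\le\ln T.$$

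Together with $\|p\|\ge T^{-1/2}$, this proves the last claim. □

**Theorem 2.** *Let $N\ge1$ and $L>0$, and let $C$ be the Euclidean unit ball of $\mathbb R^{2N+2}$. For every deterministic method with $N$ evaluations the following hold.*

*(a) There is a pseudo-monotone $L$-Lipschitz operator, with $S\neq\emptyset$, for which*

$$G(\xi_{N+1})\ge\frac L{6\sqrt{N+1}\,\ln(N+1)}.$$

*(b) There is an $L$-Lipschitz operator with $S^d\ne\emptyset$ for which*

$$G(\xi_{N+1})\ge\frac L{32\sqrt{N+1}}.$$

*Proof.* Put $T=N+1$. Let $B$ be an $\ell$-Lipschitz chain on $\mathbb R^T$ and let $R>0$. For a $2T\times T$ matrix $U$ with orthonormal columns $u_1,\dots,u_T$, the operator

$$Ay=\frac L{\ell R}\,UB(RU^{\top}y)$$

is $L$-Lipschitz. It is pseudo-monotone whenever $B$ is.

We choose the columns while the method runs. Once $\xi_i$ is produced, take a unit vector $u_i$ orthogonal to $u_1,\dots,u_{i-1}$ and to $\xi_1,\dots,\xi_i$. This is possible because $2i-1<2T$. All later columns will also be orthogonal to $\xi_i$, so the coordinates $i,\dots,T$ of $U^{\top}\xi_i$ vanish. By the chain property, $A\xi_i$ is determined by $u_1,\dots,u_i$. The answers given to the method are therefore the values of the final operator.

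The point $x=RU^{\top}\xi_T$ has $x_T=0$, and

$$G(\xi_T)=(A\xi_T,\xi_T)+\|A\xi_T\|=\frac L{\ell R}\left(\frac{(Bx,x)}R+\|Bx\|\right).\tag{15}$$

(a) Take the operator (14), $\ell=\sqrt2$ and $R=2\sqrt T\ln T$. The problem is solvable because $C$ is compact and convex and $A$ is continuous. By Lemma 3 the bracket in (15) is at least $1/2$. Hence $G(\xi_T)\ge L/(4\sqrt2\sqrt T\ln T)$, and $4\sqrt2<6$.

(b) Here a chain in the style of [18, 19] suffices. Let $\chi(s)=\min\{1,s^+\}$ and, with the convention $x_0=1$, put

$$(Bx)_i=-\chi(x_{i-1})\big(1-\chi(x_i)\big),\qquad i=1,\dots,T.$$

This is a chain with $\ell=2$. Its components are nonpositive, and $(Bx)_i=0$ when $x_i\ge1$. Hence $(Bx,x-\mathbf 1)\ge0$ for all $x$, where $\mathbf 1=(1,\dots,1)$.

Take $R=2\sqrt T$. Then $U\mathbf 1/R\in S^d$, and $(Bx,x)\ge(Bx,\mathbf 1)\ge-\sqrt T\|Bx\|$. If $x_T=0$, the first index $i$ with $x_i\le1/2$ has $|(Bx)_i|\ge1/4$. So the bracket in (15) is at least $\|Bx\|/2\ge1/8$, which gives the stated bound. □

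**Remark 5.** On the unit ball, with $\varphi=\frac12\|\cdot\|^2$ and $x_1=0$, the bound (13) equals $16L/\sqrt N$. As a bound for deterministic methods that holds in all geometries and dimensions, (13) is thus optimal up to an absolute constant under the assumption $S^d\ne\emptyset$. For pseudo-monotone operators it is optimal up to a factor of order $\ln N$.

## 6. Conclusion

For solvable finite-dimensional problems with Lipschitz pseudo-monotone operators, adding an anchor and a smoothed best response to the Bregman–Popov scheme gives convergence for every distance generating function and identifies the limit. The extra cost is one prox mapping per iteration. On bounded sets the same run gives the best-iterate gap $O(N^{-1/2})$, and for monotone operators it keeps the $O(1/N)$ estimate for averaged points. Theorem 2 shows that deterministic methods cannot improve the exponent $1/2$ uniformly in the dimension.

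Two questions are left open. One is whether the logarithm between (13) and Theorem 2(a) can be removed. The other is whether a similar lower bound holds in the $\ell_1$ geometry of the simplex, since our examples are Euclidean.
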